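\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\xset}{\mathcal{X}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\Fpop}{F_{\textup{pop}}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\curve}[2]{\delta\left(#1\,\middle\|\,#2\right)}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\intr}{int}

\title{A Coupling Proof for Private Convex Optimization\\ in General Norms}
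\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gopi, Lee, Liu, Shen and Tian showed that the regularized exponential mechanism
satisfies Gaussian differential privacy in every norm, and deduced risk bounds
for private empirical risk minimization (ERM) and stochastic convex optimization
(SCO). Their proof relies on localization, Gaussian isoperimetry, a log-Sobolev
inequality and a transportation inequality. We give a short proof which uses
none of these and keeps the sharp privacy curve. Its only input beyond basic
analysis is Kantorovich duality. By comparing the dual potentials with a single
translate, we couple a $\mu$-strongly logconcave density to any $G$-log-Lipschitz
perturbation so that no point moves farther than $G/\mu$. Privacy follows by
differentiating one explicit function, and the same coupling bounds the
generalization error. We also correct two constants in the original calibration
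of the mechanism.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many convex optimization problems come with a norm other than the Euclidean one,
such as an $\ell_p$ or Schatten norm. Without privacy constraints, mirror descent
treats all of them alike, given a regularizer $r$ which is strongly convex in the
relevant norm. The work \cite{GLLST23} found an equally general private method:
given an empirical risk $F_{\data}$, release one sample from the density
\[\nu \propto \exp(-k(F_{\data} + \mu r)).\]
Its central theorem says that this sample is as private as the output of a
Gaussian mechanism with the corresponding parameters, whatever the norm.

The purpose of this paper is to prove that theorem, and the risk bounds built on
it, by a direct argument. We state the results in Section~\ref{ssec:results},
outline the proof in Section~\ref{ssec:techniques}, and discuss earlier proofs
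and the ideas we borrow in Section~\ref{ssec:prior}.

\subsection{Our results}\label{ssec:results}

We work in the setting of \cite{GLLST23}, and our four theorems carry the same
numbers as their counterparts there. Definitions are collected in
Section~\ref{sec:prelims}.

\begin{assumption}\label{assume:norm}
The following objects are given.
\begin{enumerate}
\item A norm $\norm{\cdot}$ on $\R^d$ and a compact convex set $\xset \subset \R^d$.
\item A $1$-strongly convex $r: \xset \to \R$ with $\sup r - \inf r \le \Theta$.
\item Convex $G$-Lipschitz losses $f(\cdot; s): \xset \to \R$, indexed by $s \in \Omega$.
\end{enumerate}
\end{assumption}

For a dataset $\data = (s_1, \dots, s_n)$ and a distribution $\calP$ on $\Omega$,
write $F_{\data} := \frac 1 n \sum_i f(\cdot; s_i)$ and
$\Fpop := \E_{s \sim \calP} f(\cdot; s)$. Let $\Delta \in (0, 2G]$ be a Lipschitz
constant for all the differences $f(\cdot; s) - f(\cdot; s')$. The choice
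$\Delta = 2G$ is always allowed. For $\eps > 0$ and $\delta \in (0, \frac 1 2)$, set
\begin{equation}\label{eq:Ldef}
L := \begin{cases}
\log \frac 1 {2\delta} & \text{if } \eps \le 1 \text{ and } \delta \le \frac 1 5,\\[2pt]
\log \frac 1 {2\delta} + \frac \eps 2 & \text{otherwise.}
\end{cases}
\end{equation}

\paragraph{Private ERM and SCO.} The guarantees for optimization are as follows.

\begin{theorem}[see Theorems~\ref{thm:erm} and~\ref{thm:sco}]\label{thm:main}
Let Assumption~\ref{assume:norm} hold. For each bound below there are $k, \mu > 0$
such that a sample from $\nu \propto \exp(-k(F_{\data} + \mu r))$ is
$(\eps, \delta)$-differentially private and satisfies that bound:
\begin{align*}
\E_{x \sim \nu} F_{\data}(x) - \min_{\xset} F_{\data}
 &\le \Delta\sqrt{\Theta} \cdot \frac{\sqrt{8dL}}{n\eps},\\
\E_{\data \sim \calP^n,\, x \sim \nu} \Fpop(x) - \min_{\xset} \Fpop
 &\le \Delta\sqrt{\Theta} \cdot \frac{\sqrt{8dL}}{n\eps}
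   + G\sqrt{\Theta} \cdot \sqrt{\frac 8 n}.
\end{align*}
\end{theorem}

In \cite{GLLST23}, these bounds and the parameters $k, \mu$ are printed with $G$
in place of $\Delta$ and with $L = \log \frac 1 {2\delta}$ for all $\eps, \delta$.
The mechanism with those parameters need not be $(\eps, \delta)$-private; we give
an example at the end of Section~\ref{sec:apps}.

\paragraph{Gaussian differential privacy.} The main difficulty in
Theorem~\ref{thm:main} is the next result, which we prove with exactly the
hypotheses and conclusion of \cite{GLLST23}.

\begin{restatable}{theorem}{restategdp}\label{thm:gdp}
Let $P \propto e^{-F}$ and $Q \propto e^{-\tF}$ on a compact convex set
$\xset \subset \R^d$. Assume that, in some norm, $F$ and $\tF$ are $\mu$-strongly
convex and $\tF - F$ is $G$-Lipschitz. Then for every $\eps \ge 0$,
\[\curve{P}{Q}(\eps) \le \curve{\Nor(0,1)}{\Nor(G/\sqrt{\mu}, 1)}(\eps).\]
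\end{restatable}

\subsection{Our techniques}\label{ssec:techniques}

Both privacy and generalization come from one coupling.

\begin{restatable}{proposition}{restatecoupling}\label{prop:coupling}
Let $P \propto e^{-F}$ and $Q \propto e^{-\tF}$ on a compact convex set
$\xset \subset \R^d$. If $F$ is $\mu$-strongly convex and $\tF - F$ is
$G$-Lipschitz in $\norm{\cdot}$, then there is a coupling $(X, Y)$ of $P$ and $Q$
with $\norm{Y - X} \le G/\mu$ almost surely.
\end{restatable}

To find it, we fix $\rho > G/\mu$ and minimize $\E \max\{\norm{Y - X}, \rho\}$.
Suppose some point travels farther than $\rho$, and let $h$ be the excess part of
its displacement. Let $U$ and $V$ be the sets on which the two dual potentials
gain almost $\norm{h}$ under translation by $h$. The dual constraints show that
$V$ receives mass only from $U$, and that $U + h$ sends mass only to $V + h$. They
also show that the mass reaching $V$ travels almost parallel to $h$, over a
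distance exceeding $G/\mu$. At such distances strong convexity outweighs the
Lipschitz perturbation. This forces $Q(V + h) < P(U + h)$, so $V + h$ cannot hold
the mass sent to it.

We then apply the coupling to nearby points of the exponential family joining $P$
to $Q$. This gives a one-sided Gaussian integration by parts formula for the
privacy loss. That formula says that the privacy curve can only increase as the
privacy loss is gradually exchanged for a Gaussian one, which is
Theorem~\ref{thm:gdp}.

Table~\ref{table:inputs} lists the results on which the two proofs depend. We need
no reduction to one dimension, no form of the Brunn--Minkowski inequality, and no
transport map. In the proof of the coupling, the only geometric property of
Lebesgue measure that matters is translation invariance.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{6.8cm}|p{4cm}|}
\hline
 & Proof in \cite{GLLST23} & This proof\\
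\hline
Privacy & Localization, then the Euclidean theorem of \cite{GLL22}, which uses
Gaussian isoperimetry for strongly logconcave measures & Kantorovich duality\\
\hline
Generalization & A second localization, then log-Sobolev and transportation
inequalities & The same coupling\\
\hline
\end{tabular}
\caption{Inputs to the two proofs.}\label{table:inputs}
\end{table}

\subsection{Prior work}\label{ssec:prior}

\paragraph{Privacy of the exponential mechanism.} The exponential mechanism is due
to \cite{MT07}, and Gaussian differential privacy to \cite{DRS22}. The Euclidean
case of Theorem~\ref{thm:gdp} was derived from isoperimetry in \cite{GLL22}. It was
reproved in \cite{BSA24} as a limit of bounds for noisy gradient descent, using the
contractivity of gradient steps in $\ell_2$. For general norms, \cite{GLLST23}
gave the localization proof and pointed out a second route, which inserts
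non-Euclidean isoperimetric, log-Sobolev and transportation inequalities
\cite{MS08, BL00, CE17} into the argument of \cite{GLL22}. These are the only two
routes we know of for general norms. The same paper asks for a direct proof
avoiding the machinery of \cite{GLL22} in one dimension.
Section~\ref{sec:privacy} gives one in every dimension.

\paragraph{Couplings with bounded displacement.} The closest precedents of
Proposition~\ref{prop:coupling} are its Euclidean versions. Calvez, Poyato and
Santambrogio \cite{CPS23} proved one under additional hypotheses, by a maximum
principle for the Monge--Amp\`ere equation inspired by Caffarelli \cite{Caf00}.
Khudiakova, Maas and Pedrotti \cite{KMP24} proved the full Euclidean statement,
and versions for convexity relative to a quadratic form, by coupling Langevin
diffusions. Our argument is also a maximum principle, but it works with finite
differences and needs no regularity theory. Translations of Kantorovich
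potentials are used in the proof in \cite{DMR23} of the five gradients inequality
of \cite{DMSV16}, and comparison principles for potentials are developed in
\cite{JKT20, LS25}. What we add is the use of the truncated cost, which makes one
finite translation suffice in an arbitrary norm.

\paragraph{Gaussian comparison.} Lemma~\ref{lem:cov} is a bound on a Stein kernel.
Turning such a bound into a Gaussian comparison by interpolation is a standard
method descending from Slepian \cite{Sle62}; see e.g.\ \cite{NPV14}. We run the
interpolation along an exponential family. The function we differentiate is built
from the Black--Scholes formula \cite{BS73}, which also gives the privacy curve of
the Gaussian mechanism \cite{BW18}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} We write $\norm{\cdot}$ for the given norm,
$\norm{\cdot}_2$ for the Euclidean norm, $a_+ := \max\{a, 0\}$, and $\Phi$ for the
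standard normal distribution function. After passing to its affine hull, we assume
that $\xset$ has nonempty interior. The notation $P \propto e^{-F}$ means that $P$
is the probability measure on $\xset$ whose density is a multiple of $e^{-F}$. The
densities of $P$ and $Q$ are denoted $p$ and $q$.

\paragraph{Optimization.} A function $F: \xset \to \R$ is $G$-Lipschitz if
$|F(x) - F(y)| \le G\norm{x - y}$ on $\xset$. It is $\mu$-strongly convex, where
$\mu > 0$, if for $x, y \in \xset$ and $t \in [0, 1]$,
\begin{equation}\label{eq:sc}
F((1 - t)x + ty) \le (1 - t)F(x) + tF(y) - \frac{\mu t(1 - t)}{2}\norm{x - y}^2.
\end{equation}

\paragraph{Probability.} A coupling of $P$ and $Q$ is a random pair $(X, Y)$ with
$X \sim P$ and $Y \sim Q$. The one result we quote is linear programming duality
for the transportation problem, in its compact, continuous form.

\begin{proposition}[Kantorovich duality, Chapter 1 of \cite{San15}]\label{prop:duality}
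Let $P, Q$ be Borel probability measures on a compact set $\xset \subset \R^d$, and
let $c: \R^d \to \R$ be continuous. There are a coupling $(X, Y)$ of $P$ and $Q$
and continuous functions $\varphi, \psi: \xset \to \R$ such that
\begin{equation}\label{eq:dual}
\psi(y) - \varphi(x) \le c(y - x) \quad \text{for all } x, y \in \xset,
\end{equation}
with equality at $(X, Y)$ almost surely.
\end{proposition}

A pair $(x, y) \in \xset^2$ with equality in \eqref{eq:dual} is called \emph{tight}.

\paragraph{Privacy.} The privacy curve of two measures with positive densities is
\[\curve{P}{Q}(\eps) := \sup_S \big(Q(S) - e^\eps P(S)\big) = \E_P\,(q/p - e^\eps)_+.\]
A mechanism is $(\eps, \delta)$-differentially private if this is at most $\delta$
whenever $P$ and $Q$ are its output laws on datasets differing in one entry. With
$\eps$ fixed and $Z \sim \Nor(0, 1)$, define the continuous function
\[b(u, s) := \E\big(e^{u + sZ - s^2/2} - e^\eps\big)_+, \qquad u \in \R,\ s \ge 0.\]
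By definition,
\begin{equation}\label{eq:bends}
b(u, 0) = (e^u - e^\eps)_+, \qquad b(0, s) = \curve{\Nor(0,1)}{\Nor(s,1)}(\eps).
\end{equation}
For $s > 0$, put $w := \frac{u - \eps}{s} + \frac s 2$. Completing the square gives
$b(u, s) = e^u\Phi(w) - e^\eps\Phi(w - s)$. Since $e^u\Phi'(w) = e^\eps\Phi'(w - s)$,
the terms containing derivatives of $w$ cancel, and
\begin{equation}\label{eq:bderiv}
\partial_u b = e^u\Phi(w), \qquad \partial_s b = e^u\Phi'(w).
\end{equation}

\section{Gaussian differential privacy in general norms}\label{sec:privacy}

We construct the coupling in Section~\ref{ssec:coupling} and deduce
Theorem~\ref{thm:gdp} in Section~\ref{ssec:gdp}.

\subsection{Coupling}\label{ssec:coupling}

The hypotheses of Proposition~\ref{prop:coupling} are in force throughout this
subsection. We use them through an inequality about four points on a line.

\begin{lemma}\label{lem:four}
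Suppose that $x, y + h \in \xset$, that $y - x$ is a positive multiple of $h$, and
that $\norm{y - x} > G/\mu$. Then $p(x)\,q(y + h) < p(x + h)\,q(y)$.
\end{lemma}
\begin{proof}
The points $x + h$ and $y$ lie symmetrically on the segment from $x$ to $y + h$.
Applying \eqref{eq:sc} at both points and adding gives
\[F(x + h) + F(y) \le F(x) + F(y + h) - \mu\norm{y - x}\norm{h}.\]
Add $(\tF - F)(y) \le (\tF - F)(y + h) + G\norm{h}$ to obtain
$F(x + h) + \tF(y) < F(x) + \tF(y + h)$.
\end{proof}

Call the instance \emph{regular} if $F$ is continuous on $\xset$ and both the norm
and $\xset$ are strictly convex. For the norm, this means that nonzero $u, v$ with
$\norm{u + v} = \norm{u} + \norm{v}$ are positive multiples of each other. For
$\xset$, it means that the open segment between two distinct points of $\xset$ lies
in $\intr \xset$.

\begin{lemma}\label{lem:regular}
If the instance is regular and $\rho > G/\mu$, some coupling of $P$ and $Q$
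satisfies $\norm{Y - X} \le \rho$ almost surely.
\end{lemma}
\begin{proof}
Take $(X, Y)$, $\varphi$ and $\psi$ from Proposition~\ref{prop:duality}, with
$c(v) := \max\{\norm{v}, \rho\}$. It suffices to rule out a tight pair $(x_0, y_0)$
with $\norm{y_0 - x_0} > \rho$. Given such a pair, let $z$ be the point of the
segment $[x_0, y_0]$ at distance $\rho$ from $x_0$, and let $h := y_0 - z$. For any
function $u$, write $D_h u(x) := u(x + h) - u(x)$. Tightness and \eqref{eq:dual} at
$(x_0, z)$ give
\begin{equation}\label{eq:steep}
D_h\psi(z) \ge c(y_0 - x_0) - c(z - x_0) = \norm{h}.
\end{equation}

\emph{Choosing a level.} Consider the compact set of pairs $(x, y)$ with
$x, y + h \in \xset$. Call such a pair \emph{good} if
\[x + h,\ y \in \intr\xset \qquad \text{and} \qquad
\frac{q(y + h)}{q(y)} < \frac{p(x + h)}{p(x)}.\]
This is a relatively open condition. We always have $D_h c(v) \le \norm{h}$.
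Equality implies $\norm{v + h} = \max\{\norm{v}, \rho\} + \norm{h}$, so that
$\norm{v} \ge \rho$ and $v$ is a positive multiple of $h$. Hence every pair with
$D_h c(y - x) = \norm{h}$ is good, by Lemma~\ref{lem:four} and strict convexity of
$\xset$. The pairs which are not good form a compact set, so there is
$m < \norm{h}$ such that every pair with $D_h c(y - x) > m$ is good.

Let $K := \xset \cap (\xset - h)$ and define
\[U := \{x \in K : D_h\varphi(x) > m\}, \qquad V := \{y \in K : D_h\psi(y) > m\}.\]
For small $t > 0$, both $z - th$ and $z - th + h$ lie strictly between $x_0$ and
$y_0$, hence in $\intr\xset$. By \eqref{eq:steep} and continuity, $z - th$ is then
an interior point of $V$. Thus $Q(V) > 0$.

\emph{Following the mass.} We claim two things.
\begin{itemize}
\item[(a)] If $(x, y)$ is tight and $y \in V$, then $(x, y)$ is good and $x \in U$.

Indeed, \eqref{eq:dual} at $(x, y + h)$ gives $D_h c(y - x) \ge D_h\psi(y) > m$. So
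the pair is good, and in particular $x + h \in \xset$. Now \eqref{eq:dual} at
$(x + h, y + h)$ gives $D_h\varphi(x) \ge D_h\psi(y) > m$.

\item[(b)] If $(x + h, y + h)$ is tight and $x \in U$, then $y \in V$.

Indeed, \eqref{eq:dual} at $(x, y + h)$ gives $D_h c(y - x) \ge D_h\varphi(x) > m$.
So $(x, y)$ is good, and in particular $y \in \xset$. Now \eqref{eq:dual} at
$(x, y)$ gives $D_h\psi(y) \ge D_h\varphi(x) > m$.
\end{itemize}
Since $(X, Y)$ is almost surely tight, (b) gives $P(U + h) \le Q(V + h)$. But (a)
and $Q(V) > 0$ give
\[Q(V + h) = \E\left[\Ind_V(Y)\,\frac{q(Y + h)}{q(Y)}\right]
 < \E\left[\Ind_U(X)\,\frac{p(X + h)}{p(X)}\right] = P(U + h),\]
a contradiction.
\end{proof}

Regularity is removed by a small Euclidean perturbation.

\restatecoupling*
\begin{proof}
Assume $0 \in \intr\xset$, and let $j(x) := \inf\{t > 0 : x \in t\xset\}$. For
$\eta > 0$, set
\[N_\eta(v) := \norm{v} + \eta\norm{v}_2, \qquad
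\xset_\eta := \{x : j(x) + \eta\norm{x}_2 \le 1\}.\]
The norm $N_\eta$ and the set $\xset_\eta$ are strictly convex, by the equality
case of the Euclidean triangle inequality. As $\eta \downarrow 0$, the compact sets
$\xset_\eta$ increase to $\intr\xset$, where the convex function $F$ is continuous.
In the norm $N_\eta$, the function $\tF - F$ is still $G$-Lipschitz, and $F$ is
$\mu_\eta$-strongly convex with $\mu_\eta \to \mu$. Lemma~\ref{lem:regular}
therefore couples $P(\cdot \mid \xset_\eta)$ and $Q(\cdot \mid \xset_\eta)$ with
$\norm{Y - X} \le N_\eta(Y - X) \le G/\mu_\eta + \eta$. As $\xset^2$ is compact,
these couplings converge weakly along some sequence $\eta \to 0$. The limit is a
coupling of $P$ and $Q$ supported on $\{\norm{y - x} \le G/\mu\}$.
\end{proof}

\subsection{Gaussian differential privacy}\label{ssec:gdp}

Now assume the hypotheses of Theorem~\ref{thm:gdp}, and put $\sigma := G/\sqrt\mu$.
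We may assume $\sigma > 0$, since otherwise $P = Q$. The privacy loss
$\ell := \log(q/p)$ is $G$-Lipschitz and hence bounded, which justifies the
differentiations under the integral below. For $t \in [0, 1]$, let
\[\Lambda(t) := \log \E_P\, e^{t\ell}, \qquad dP_t := e^{t\ell - \Lambda(t)}\,dP.\]
Then $P_0 = P$, $P_1 = Q$ and $\Lambda(0) = \Lambda(1) = 0$. We write $\E_t$ and
$\Cov_t$ for expectation and covariance under $P_t$, and note that
$\Lambda'(t) = \E_t\,\ell$.

\begin{lemma}\label{lem:cov}
For every $t \in [0, 1)$ and every smooth nondecreasing $g: \R \to \R$,
\[\Cov_t(\ell, g(\ell)) \le \sigma^2\,\E_t\, g'(\ell).\]
\end{lemma}
\begin{proof}
We have $P_t \propto e^{-F_t}$, where $F_t := (1 - t)F + t\tF$ is $\mu$-strongly
convex. For small $\tau > 0$, the difference $F_{t + \tau} - F_t$ is
$\tau G$-Lipschitz. Proposition~\ref{prop:coupling} couples $X \sim P_t$ and
$Y \sim P_{t + \tau}$ within distance $\tau G/\mu$, so
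$\ell(Y) \le \ell(X) + \tau\sigma^2$. Therefore
\[\E_{t + \tau}\, g(\ell) \le \E_t\, g(\ell + \tau\sigma^2).\]
The two sides agree at $\tau = 0$, and comparing their derivatives there gives the
claim.
\end{proof}

\restategdp*
\begin{proof}
Let $s_t := \sigma\sqrt{1 - t^2}$, and consider the continuous function
\[H(t) := \E_P\, b\big(t\ell - \Lambda(t),\, s_t\big), \qquad t \in [0, 1].\]
By \eqref{eq:bends}, the theorem states that $H(1) \le H(0)$. Fix $t \in (0, 1)$
and define the increasing function
\[g(z) := \Phi\left(\frac{tz - \Lambda(t) - \eps}{s_t} + \frac{s_t}{2}\right).\]
Differentiate $H$ using \eqref{eq:bderiv} and $\frac{d}{dt}s_t = -\sigma^2 t/s_t$.
The factor $e^u$ in \eqref{eq:bderiv} turns $\E_P$ into $\E_t$, so
\[H'(t) = \E_t\big[(\ell - \E_t\,\ell)\,g(\ell)\big] - \sigma^2\,\E_t\, g'(\ell) \le 0\]
by Lemma~\ref{lem:cov}.
\end{proof}

\section{Private ERM and SCO in general norms}\label{sec:apps}

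It remains to deduce Theorem~\ref{thm:main}. We follow the outline of
\cite{GLL22, GLLST23}, with Proposition~\ref{prop:coupling} supplying the
generalization bound, and include the short proofs of the standard ingredients.

\subsection{Private ERM under Assumption~\ref{assume:norm}}\label{ssec:erm}

We first calibrate the Gaussian privacy curve.

\begin{fact}\label{fact:calibrate}
With $L$ as in \eqref{eq:Ldef} and $\sigma := \eps/\sqrt{2L}$, we have
$b(0, \sigma) \le \delta$.
\end{fact}
\begin{proof}
For $0 < s \le \sigma$ we have $(\frac \eps s - \frac s 2)^2 \ge 2L - \eps$. In the
first case of \eqref{eq:Ldef}, $\pi L \ge \pi\log\frac 5 2 > e$, so
\eqref{eq:bderiv} gives
\[b(0, \sigma) = \int_0^\sigma \Phi'\left(\frac s 2 - \frac \eps s\right)ds
 \le \frac{\sigma e^{\eps/2 - L}}{\sqrt{2\pi}}
 = \delta \cdot \frac{\eps e^{\eps/2}}{\sqrt{\pi L}} \le \delta.\]
In the second case $\sigma^2 \le \eps$. Since $\Phi(-a) \le \frac 1 2 e^{-a^2/2}$ for
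$a \ge 0$, we get
$b(0, \sigma) \le \Phi(\frac \sigma 2 - \frac \eps \sigma) \le \frac 1 2 e^{\eps/2 - L} = \delta$.
\end{proof}

The risk of a Gibbs sample is controlled by the following known bound.

\begin{lemma}[\cite{KV06, dKL18}]\label{lem:gibbs}
If $F: \xset \to \R$ is bounded and convex, $k > 0$ and $\nu \propto e^{-kF}$, then
$\E_\nu F \le F(x^\star) + d/k$ for every $x^\star \in \xset$.
\end{lemma}
\begin{proof}
Translate so that $x^\star = 0$, and let $W := k(F - F(0))$. For $\lambda \in (0, 1)$
we have $\lambda\xset \subset \xset$ and $W(\lambda x) \le \lambda W(x)$, so
$\int_{\xset} e^{-W} \ge \int_{\lambda\xset} e^{-W} \ge \lambda^d \int_{\xset} e^{-\lambda W}$.
That is, $\E_\nu\, e^{(1 - \lambda)W} \le \lambda^{-d}$. Jensen's inequality gives
$(1 - \lambda)\E_\nu W \le d\log\frac 1 \lambda$. Divide by $1 - \lambda$ and let
$\lambda \to 1$.
\end{proof}

\begin{theorem}[Private ERM]\label{thm:erm}
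Let Assumption~\ref{assume:norm} hold, and set
\begin{equation}\label{eq:k}
k := \frac{\mu n^2\eps^2}{2L\Delta^2}, \qquad A := \frac{2dL\Delta^2}{n^2\eps^2}.
\end{equation}
For every $\mu > 0$, a sample from $\nu \propto \exp(-k(F_{\data} + \mu r))$ is
$(\eps, \delta)$-differentially private. For $\mu = \sqrt{A/\Theta}$,
\[\E_{x \sim \nu} F_{\data}(x) - \min_{\xset} F_{\data}
 \le \Delta\sqrt\Theta \cdot \frac{\sqrt{8dL}}{n\eps}.\]
\end{theorem}
\begin{proof}
On neighboring datasets, the functions $k(F_{\data} + \mu r)$ are $k\mu$-strongly
convex and differ by a $\frac{k\Delta}{n}$-Lipschitz function. As
$\frac{k\Delta}{n\sqrt{k\mu}} = \frac{\eps}{\sqrt{2L}}$, privacy follows from
Theorem~\ref{thm:gdp} and Fact~\ref{fact:calibrate}. Apply Lemma~\ref{lem:gibbs} to
$F_{\data} + \mu r$, with $x^\star$ a minimizer of $F_{\data}$, to get
\begin{equation}\label{eq:emp}
\E_\nu F_{\data} - \min_{\xset} F_{\data} \le \mu\Theta + \frac d k = \mu\Theta + \frac A \mu.
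\end{equation}
For the stated $\mu$ this equals $2\sqrt{A\Theta}$, which is the claimed bound.
\end{proof}

\subsection{Private SCO under Assumption~\ref{assume:norm}}\label{ssec:sco}

The coupling shows that the mechanism is stable, so the argument of \cite{BE02}
bounds its generalization error.

\begin{theorem}[Private SCO]\label{thm:sco}
Let Assumption~\ref{assume:norm} hold. Take $k$ and $A$ as in \eqref{eq:k}, with
$\mu = \sqrt{(A + G\Delta/n)/\Theta}$. A sample from
$\nu \propto \exp(-k(F_{\data} + \mu r))$ is $(\eps, \delta)$-differentially
private, and
\[\E_{\data \sim \calP^n,\, x \sim \nu} \Fpop(x) - \min_{\xset} \Fpop
 \le \Delta\sqrt\Theta \cdot \frac{\sqrt{8dL}}{n\eps} + G\sqrt\Theta \cdot \sqrt{\frac 8 n}.\]
\end{theorem}
\begin{proof}
Privacy is part of Theorem~\ref{thm:erm}. Form $\data'$ by replacing $s_1$ with an
independent $s \sim \calP$, and let $X$ and $X'$ be the outputs on $\data$ and
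$\data'$. By symmetry, $\E F_{\data}(X) = \E f(X; s_1) = \E f(X'; s)$, while
$\E\Fpop(X) = \E f(X; s)$. For each fixed $\data$ and $s$,
Proposition~\ref{prop:coupling} couples the two outputs within distance
$\frac{k\Delta/n}{k\mu} = \frac{\Delta}{n\mu}$. Hence
\[\E[\Fpop(X) - F_{\data}(X)] = \E[f(X; s) - f(X'; s)] \le \frac{G\Delta}{n\mu}.\]
Together with \eqref{eq:emp} and $\E\min F_{\data} \le \min\Fpop$, this bounds the
excess population risk by
\[\mu\Theta + \frac{A + G\Delta/n}{\mu} = 2\sqrt{\Theta(A + G\Delta/n)}
 \le 2\sqrt{A\Theta} + G\sqrt{8\Theta/n},\]
where we used $\Delta \le 2G$.
\end{proof}

\paragraph{Remark on constants.} Substituting $G$ for $\Delta$ and
$\log\frac 1 {2\delta}$ for $L$ gives the parameters printed in \cite{GLLST23}.
Neither substitution is valid in general. Take the Euclidean unit ball with
$r = \frac 1 2\norm{\cdot}_2^2$, $\Theta = \frac 1 2$, and $f(x; s) = sGx_1$ for
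$s \in \{-1, 0, 1\}$. Let $\sigma_0 := \eps/\sqrt{2\log\frac 1 {2\delta}}$. With the
printed ERM parameters, the output on the dataset $(s, 0, \dots, 0)$ is
\[\Nor\left(-\frac{s\sigma_0}{\sqrt{2d}}\,e_1,\ \frac{1}{2d}I\right)\]
conditioned on the ball. The probability of the ball tends to $1$ as
$d \to \infty$.

The privacy curve between $s = 1$ and $s = -1$ therefore tends to
$b(0, 2\sigma_0)$. For $\eps = 1$ and $\delta = 10^{-6}$ this is about $10^{-3}$, so
the Lipschitz constant of the differences must be used. If only $s \in \{0, 1\}$ is
allowed, then $\Delta = G$ is legitimate and the limit is $b(0, \sigma_0)$. This
tends to $1$ as $\eps \to \infty$ with $\delta$ fixed, so $L$ must grow with $\eps$.
Neither correction affects Theorem~\ref{thm:gdp}, and for
$\eps = O(\log\frac 1 {2\delta})$ they change the risk bounds of \cite{GLLST23} only
by a constant factor.

\end{document}
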